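\documentclass[aps, pra, reprint, nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{physics, qcircuit}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\sysA}{\mathcal{A}}
\newcommand{\sysB}{\mathcal{B}}
\newcommand{\bell}[1]{|\Phi_{#1}\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Process Tomography for Clifford Unitaries Without Circuit Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Skaras and Ginsparg that $4n+3$ queries to an unknown $n$-qubit Clifford unitary $C$ identify it with certainty, without access to $C^\dagger$. Earlier exact algorithms find the signs in the action of $C$ on Pauli operators by compiling a circuit that inverts $C$ up to a Pauli. We instead read each sign by phase kickback, from a query that is already being made for another purpose. The proof reduces to two elementary identities and uses no symplectic matrices, tableau calculations or circuit synthesis. The largest circuit shrinks from $\bigO(n^2/\log n)$ gates to at most $5n+4$.
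\end{abstract}

\maketitle

\section{Introduction}

Tomography of an arbitrary $n$-qubit state or process has a cost exponential in $n$ \cite{haah2016,haah2023}, so efficient learning depends on a promise about the unknown object. Stabilizer structure is a promise of this kind. Gottesman and Aaronson \cite{gottesman2008} showed that $\bigO(n)$ copies identify a stabilizer state, and Montanaro \cite{montanaro2017} reached the same bound by measuring pairs of copies in the Bell basis.

The corresponding processes are the Clifford unitaries. Low \cite{low2009} identified a Clifford $C$ exactly from $2n+1$ queries to $C$ and $2n$ to $C^\dagger$, and showed that $\Omega(n)$ queries are necessary. Lai and Cheng \cite{lai2022} avoided $C^\dagger$ at the price of $\bigO(n^2)$ queries. Skaras and Ginsparg \cite{skaras2025} then proved that $4n+3$ queries to $C$ alone suffice, with no possibility of error. More recently, Chang, Caro, Larocca and West \cite{chang2026} used a collective Fourier measurement to learn $C$ from $2n+\lceil\log_2(1/\delta)\rceil+4$ queries. Their algorithm allows a failure probability $\delta>0$, so it does not give the exact theorem.

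Both exact algorithms \cite{low2009,skaras2025} have two stages. The first learns, up to sign, how $C$ conjugates each Pauli generator. The second synthesizes the inverse of a Clifford with this unsigned action and uses it to expose the signs. The gate bound of ref.~\cite{skaras2025} therefore rests on a canonical form for Clifford circuits \cite{aaronson2004} and on optimal synthesis of CNOT circuits \cite{patel2008}.

In this work we remove the synthesis step. We keep the twin circuit of Skaras and Ginsparg, which applies $C$ to both halves of a Bell state, and their method of comparing its outputs with a reference run. We analyze it by an eigenvector argument. For the signs we borrow the coherent Pauli check, a gadget used to detect errors in a known circuit \cite{debroy2020,vandenberg2022}. Our contribution is the observation that this check reads an unknown sign without using up the query it surrounds. Each run can then learn the image of one generator together with the sign of the previous one.

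\section{Background}

A \emph{Pauli string} is an element of $\{I,X,Y,Z\}^{\otimes n}$. Every string squares to $I$, and a product of strings is a string up to a phase. We write $\propto$ for equality up to a phase. The Clifford group $\Cn$ consists of the unitaries that, under conjugation, permute the Pauli strings up to sign.

List the single-qubit operators $X_1,Z_1,\ldots,X_n,Z_n$ as $G_1,\ldots,G_{2n}$, and put $G_0=I$. For $C\in\Cn$, define Pauli strings $R_j$ and bits $s_j$ by
\begin{equation}
C G_j=(-1)^{s_j}R_j\,C .
\label{eqn:action}
\end{equation}
In particular $R_0=I$ and $s_0=0$. These data determine $C$ up to phase: if $C'$ has the same data, then $C^\dagger C'$ commutes with every $G_j$, hence with every matrix, and is a scalar. To learn $C$ is to output all the $R_j$ and $s_j$.

On two $n$-qubit registers $\sysA$ and $\sysB$, let
\[
\ket{\Phi}=2^{-n/2}\sum_{x\in\{0,1\}^n}\ket{x,x},
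\qquad
\bell{P}=(P\otimes I)\ket{\Phi}.
\]
As $P$ ranges over the Pauli strings, the states $\bell{P}$ form the orthonormal \emph{Bell basis}. Preparing $\ket{\Phi}$ takes $n$ Hadamard and $n$ CNOT gates, and so does a Bell basis measurement.

For $n=1$, the four Bell states are eigenvectors of $X\otimes X$, $Y\otimes Y$ and $Z\otimes Z$, and their eigenvalues tell them apart. Taking tensor products gives the one fact about this basis that we need: \emph{up to scalars, the Bell states are exactly the common eigenvectors of the operators $P\otimes P$}, where $P$ ranges over the Pauli strings.

Finally, $\Lambda(P)=\ketbra{0}{0}\otimes I+\ketbra{1}{1}\otimes P$ denotes the string $P$ controlled by an extra qubit. It costs one controlled-$X$, $Y$ or $Z$ gate for each nonidentity factor of $P$.

\section{Learning Clifford Unitaries}

\subsection{Algorithm}

The first lemma finds the strings $R_j$. It is a form of Lemma 1 of ref.~\cite{skaras2025}. The underlying fact, that $C\otimes C$ permutes the Bell basis, is also known from entanglement distillation \cite{dehaene2003}. The proof uses only that a sign cancels between two copies, as it does in Bell sampling \cite{montanaro2017}.

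\begin{lemma}
For each $C\in\Cn$ there is a Pauli string $Q$ such that
\[
(C\otimes C)\bell{G_j}\propto\bell{R_jQ}
\qquad (0\le j\le 2n).
\]
\label{lemma:twin}
\end{lemma}

\begin{proof}
For any string $P$ we have $PC=\pm CP'$ for some string $P'$. Hence
\begin{align*}
(P\otimes P)(C\otimes C)\ket{\Phi}
&=(C\otimes C)(P'\otimes P')\ket{\Phi}\\
&=\pm(C\otimes C)\ket{\Phi}.
\end{align*}
Being an eigenvector of every $P\otimes P$, the state $(C\otimes C)\ket{\Phi}$ is a Bell state $\bell{Q}$ up to phase. By eq.~(\ref{eqn:action}),
\[
(C\otimes C)\bell{G_j}\propto(R_j\otimes I)(C\otimes C)\ket{\Phi}\propto\bell{R_jQ}.\qedhere
\]
\end{proof}

The second lemma finds $s_j$ once $R_j$ is known. It is the Pauli check of refs.~\cite{debroy2020,vandenberg2022} with the sign left undetermined.

\begin{lemma}
For $0\le j\le 2n$,
\[
\Lambda(R_j)\,(I\otimes C)\,\Lambda(G_j)=Z^{s_j}\otimes C .
\]
\label{lemma:check}
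\end{lemma}

\begin{proof}
When the control is $\ket{0}$, the left side applies $C$. When it is $\ket{1}$, the left side applies $R_jCG_j$, which equals $(-1)^{s_j}C$ by eq.~(\ref{eqn:action}).
\end{proof}

We call this circuit a \emph{$j$-checked query}. Its control qubit is prepared in $\ket{+}$ and measured in the $X$ basis, which gives $s_j$ with certainty. The other $n$ qubits undergo exactly $C$, whatever they are entangled with. A checked query can therefore stand in for any ordinary query. It calls the oracle once, and that call is not controlled.

\begin{figure}[t]
\centering
\[
\hspace{2em}
\Qcircuit @C=0.8em @R=1em {
\lstick{\ket{+}} & \qw & \ctrl{1} & \qw & \ctrl{1} & \measureD{X} \\
\lstick{\sysA} & \gate{G_j} & \gate{G_{j-1}} & \gate{C} & \gate{R_{j-1}} & \multimeasureD{1}{\text{Bell}} \\
\lstick{\sysB} & \qw & \qw & \gate{C} & \qw & \ghost{\text{Bell}}
}
\]
\caption{Run $j$ of the algorithm, for $1\le j\le 2n$. Registers $\sysA$ and $\sysB$ start in $\ket{\Phi}$. The Bell measurement returns $R_jQ$ up to phase, and the control qubit returns $s_{j-1}$.}
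\label{fig:run}
\end{figure}

The main theorem follows by interleaving the two lemmas.

\begin{theorem}
An unknown $C\in\Cn$ can be identified with certainty, up to global phase, from $4n+3$ queries to $C$. The algorithm runs $2n+2$ circuits, each with at most $5n+4$ one- and two-qubit Clifford gates besides its queries.
\label{thm:main}
\end{theorem}

\begin{proof}
The algorithm is as follows.
\begin{enumerate}
\item Apply $C\otimes C$ to $\ket{\Phi}$ and measure in the Bell basis. By Lemma~\ref{lemma:twin}, the outcome is $Q$.
\item For $j=1,\ldots,2n$ in turn, apply $C\otimes C$ to $\bell{G_j}$ and measure in the Bell basis. Since $R_{j-1}$ is already known, make the query on $\sysA$ a $(j-1)$-checked query (fig.~\ref{fig:run}). By Lemma~\ref{lemma:check}, this yields $s_{j-1}$ and leaves the Bell outcome unchanged. By Lemma~\ref{lemma:twin}, that outcome is the string $K_j\propto R_jQ$, which yields $R_j\propto K_jQ$.
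\item Apply a $2n$-checked query to register $\sysA$ of $\ket{\Phi}$. This yields $s_{2n}$.
\end{enumerate}
All the $R_j$ and $s_j$ are now known, after $2+4n+1$ queries. Each circuit uses at most $4n$ gates to prepare $\ket{\Phi}$ and measure in the Bell basis, one for $G_j$, $n+1$ for the two controlled strings, and two Hadamards on the control qubit.
\end{proof}

\subsection{Discussion}

Skaras and Ginsparg analyze the twin circuit in two ways: by propagating a stabilizer tableau and inverting a symplectic matrix, and by deriving a formula for the complex conjugate $C^*$. Both calculations express the offset $Q$ in terms of $C$. The algorithm measures $Q$, so we only had to show that it exists.

The larger saving is Lemma~\ref{lemma:check}. It replaces the factorization $C=\widetilde{C}P$ into an unsigned Clifford and a Pauli, the inversion of $\widetilde{C}$, and the synthesis theorems \cite{aaronson2004,patel2008} needed to implement $\widetilde{C}^\dagger$. The only classical computation left is one product of Pauli strings per run. In exchange, we use one extra qubit, and each run depends on the result of the one before.

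The theorem of ref.~\cite{skaras2025} is stated with $\bigO(n^2/\log n)$ gates. This is the size of its largest circuit, which Theorem~\ref{thm:main} reduces to $\bigO(n)$. For completeness we treat the two other ways in which that bound might be read. Neither is used in the proof above.

\emph{All gates in all runs.} Counted this way, both algorithms use $\Theta(n^2)$ gates, and no exact algorithm does better. Suppose qubits are prepared and measured in the computational basis, and at most $g$ one- and two-qubit gates are ever applied. Let $C$ be one of the $2^{n(n-1)/2}$ products of controlled-$Z$ gates. Since $C$ is diagonal, a qubit that has met no gate since it was last prepared or measured is still in a known basis state. So at most $2g$ measured bits are not determined in advance, and distinguishing these oracles requires $g\ge n(n-1)/4$.

\emph{All gates except Bell preparation and measurement.} Counted this way, ref.~\cite{skaras2025} uses $\bigO(n^2/\log n)$ gates. We match this by grouping the checks and tabulating parities, the ``Four Russians'' device also used in ref.~\cite{patel2008}. Split $1,\ldots,2n$ into consecutive blocks of length $m=\lceil\log_2 2n\rceil$, the last possibly shorter. When the strings $R_j$ of a block are known, nest all its checks around the next query, each with its own control qubit. Repeated use of Lemma~\ref{lemma:check} shows that this returns all the signs of the block and still applies $C$.

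For control values $x=(x_j)$, the gates after the query apply an ordered product of the $R_j^{x_j}$. Writing $Y=iXZ$ and moving each $X$ to the left gives
\[
\prod_j R_j^{x_j}=\phi(x)\bigotimes_{k=1}^n X^{u_k(x)}Z^{v_k(x)},
\]
where each $u_k$ and $v_k$ is a parity of some of the bits $x_j$, and $\phi$ is a product of powers of $i^{x_j}$ and $(-1)^{x_jx_l}$. The phase $\phi$ costs $\bigO(m^2)$ gates on the controls. Compute all the parities, of which there are at most $2^m\le 4n$, into ancillas, each from an earlier one with at most two CNOTs. Then apply two controlled gates to each of the $n$ qubits, and uncompute the parities. Each of the $\bigO(n/\log n)$ blocks costs $\bigO(n)$ gates. This gives the claimed total, still with $4n+3$ queries and $\bigO(n)$ gates per circuit.

\section{Learning A Nearby Clifford}

The robust version of the theorem in ref.~\cite{skaras2025} also follows from our circuits, by the majority vote used in refs.~\cite{montanaro2008,low2009,skaras2025}. Closeness is measured by Low's distance
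\[
D(U,C)=\sqrt{1-4^{-n}\left|\Tr[C^\dagger U]\right|^2}.
\]
We use two standard facts. First, the trace distance $\sqrt{1-|\langle\psi|\psi'\rangle|^2}$ between pure states obeys the triangle inequality. Second, if $N$ independent trials each succeed with probability at least $1/2+\gamma$, where $\gamma>0$, then the probability that at most half succeed is at most $e^{-2N\gamma^2}$ \cite{hoeffding1963}.

\begin{theorem}[ref.~\cite{skaras2025}]
Let $U$ be an unknown unitary with $D(U,C)\le\epsilon<\epsilon_0=1/\sqrt8$ for some $C\in\Cn$. Then $\bigO\big(n\log(2n/\delta)/(\epsilon_0-\epsilon)^2\big)$ queries to $U$ identify $C$ up to global phase with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:main} with $U$ in place of $C$, repeating each circuit $N$ times and keeping its most frequent outcome. Consider one circuit, and suppose all earlier votes were correct. Just before its queries, each of $\sysA$ and $\sysB$ is maximally mixed. Changing one query from $C$ to $U$ therefore gives a state whose overlap with the previous one is $2^{-n}\Tr[C^\dagger U]$, a move of at most $\epsilon$ in trace distance.

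There are at most two queries, so the final state has squared overlap at least $1-4\epsilon^2$ with the ideal one. The ideal state gives the correct outcome with certainty, so the actual state gives it with probability at least
\[
1-4\epsilon^2\ge\tfrac12+\sqrt2\,(\epsilon_0-\epsilon).
\]
The vote fails with probability at most $e^{-4N(\epsilon_0-\epsilon)^2}$. Take the least $N$ that makes this at most $\delta/(2n+2)$, and sum over the $2n+2$ circuits.
\end{proof}

\section{Conclusion}

Exact Clifford tomography with $4n+3$ forward queries follows from two facts: $C\otimes C$ preserves the Bell basis, and a Pauli check reads a sign without disturbing the query it surrounds. The learner never has to build a Clifford circuit from its description, and every circuit it runs has linear size.

We do not know the best leading constant for exact learning. With bounded error it is $2$ \cite{chang2026}. Since the signs cost only one query beyond those spent on the strings $R_j$, any improvement on the constant $4$ must come from learning the strings faster.

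\begin{thebibliography}{99}

\bibitem{haah2016}
J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, Sample-optimal tomography of quantum states, in \emph{Proc. 48th STOC} (2016), pp. 913--925.

\bibitem{haah2023}
J. Haah, R. Kothari, R. O'Donnell, and E. Tang, Query-optimal estimation of unitary channels in diamond distance, in \emph{Proc. 64th FOCS} (2023), pp. 363--390.

\bibitem{gottesman2008}
D. Gottesman and S. Aaronson, Identifying stabilizer states, PIRSA:08080052 (2008).

\bibitem{montanaro2017}
A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012 (2017).

\bibitem{low2009}
R. A. Low, Learning and testing algorithms for the Clifford group, Phys. Rev. A \textbf{80}, 052314 (2009).

\bibitem{lai2022}
C.-Y. Lai and H.-C. Cheng, Learning quantum circuits of some $T$ gates, IEEE Trans. Inf. Theory \textbf{68}, 3951 (2022).

\bibitem{skaras2025}
T. Skaras and P. Ginsparg, Process tomography for Clifford unitaries, arXiv:2505.08069 (2025).

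\bibitem{chang2026}
R. Chang, M. C. Caro, M. Larocca, and M. West, Sample-optimal learning of stabilizer states, arXiv:2609.10974 (2026).

\bibitem{aaronson2004}
S. Aaronson and D. Gottesman, Improved simulation of stabilizer circuits, Phys. Rev. A \textbf{70}, 052328 (2004).

\bibitem{patel2008}
K. N. Patel, I. L. Markov, and J. P. Hayes, Optimal synthesis of linear reversible circuits, Quantum Inf. Comput. \textbf{8}, 282 (2008).

\bibitem{debroy2020}
D. M. Debroy and K. R. Brown, Extended flag gadgets for low-overhead circuit verification, arXiv:2009.07752 (2020).

\bibitem{vandenberg2022}
E. van den Berg, S. Bravyi, J. M. Gambetta, P. Jurcevic, D. Maslov, and K. Temme, Single-shot error mitigation by coherent Pauli checks, arXiv:2212.03937 (2022).

\bibitem{dehaene2003}
J. Dehaene, M. Van den Nest, B. De Moor, and F. Verstraete, Local permutations of products of Bell states and entanglement distillation, Phys. Rev. A \textbf{67}, 022310 (2003).

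\bibitem{montanaro2008}
A. Montanaro and T. J. Osborne, Quantum boolean functions, arXiv:0810.2435 (2008).

\bibitem{hoeffding1963}
W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

\end{thebibliography}

\end{document}
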